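# Growing Step Sizes Give Linear Convergence of the Accelerated Proximal Gradient Method on Large-Sample Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast accelerated proximal gradient method of Ito, Takeda and Toh tries a slightly longer step at every iteration. The dual of a support vector machine (SVM) has a constant Hessian, so one might expect this to save only a constant factor. We show that it changes the rate. If the margins of the optimal classifier are not concentrated, a fixed growth factor gives accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, with a constant independent of the number $m$ of samples. For random samples in $\mathbb R^n$ this holds down to accuracies of order $(n\log m/m)^2$. Neither strong convexity nor restarting is needed. For $\nu$-SVM on random data of fixed dimension, every accuracy is reached in $\mathrm{polylog}(m)\log(1/\epsilon)$ iterations. We also give a one-dimensional dataset on which an accuracy reached in $O(\log m)$ iterations with growing steps requires $\Omega(\sqrt m)$ iterations without them.

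**Keywords:** accelerated proximal gradient method, non-monotone backtracking, support vector machine, linear convergence, active set identification

## 1. Introduction

Training an SVM through its dual means minimizing a convex quadratic over a box cut by one or two hyperplanes, with one variable per sample. Ito, Takeda and Toh (2017) solve this problem by a fast accelerated proximal gradient (FAPG) method. One ingredient is the *decreasing strategy*, which divides the Lipschitz estimate $L_k$ by a factor $\eta_d>1$ before each line search. Their $O((\log k/k)^2)$ guarantee gains nothing from it, but their experiments with a simplified implementation suggest that it matters. On the dataset covtype, the average $L_k$ is below one hundredth of the Lipschitz constant (their Table 5). Several datasets with $m$ between 22,696 and 581,012 take between 563 and 701 iterations (their Table 4).

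We ask whether the decreasing strategy improves a constant or the rate, and we prove that it improves the rate. The reason is a feedback loop. As the error falls, more variables become fixed at their optimal bounds. The line search sees only the curvature along the variables that still move, so it accepts longer steps, and these reduce the error further. Each round of this loop halves a bound on the number of moving variables, doubles the guaranteed step size and divides the error bound by four. The length of a round does not depend on $m$ (Theorem 9). For $\nu$-SVM on random data we continue the analysis to arbitrary accuracy (Theorem 11). Without the decreasing strategy, the error can remain of order $k^{-4}$ for $\Omega(\sqrt m)$ iterations (Theorem 12).

Scheinberg et al. (2014) and Calatroni and Chambolle (2019) extend the accelerated proximal gradient (APG) method of Beck and Teboulle (2009) to non-monotone backtracking. Their bounds involve averages of the accepted $L_k$, but they do not show that these values become small. Fox et al. (2025) and Vaswani and Babanezhad (2025) prove that line search helps when the objective flattens near the solution. Davis et al. (2024) use long steps under fourth-order growth of a smooth unconstrained objective. In our setting the Hessian is constant, and the gain comes from the constraints.

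Linear convergence of descent methods on the SVM dual is known (Wang and Lin, 2014), at rates governed by a Hoffman constant of the dataset. Results on finite identification and local rates (Liang et al., 2017; Nutini et al., 2019) depend on the smallest nonzero multiplier, which is of order $1/m$ already in our example. Neither approach provides a rate uniform in $m$.

The closest work concerns bang-bang optimal control, from which we borrow our assumption and the growth inequality of Lemma 2. In that setting the conditional gradient method converges linearly (Dunn, 1979; Kunisch and Walter, 2021), whereas the known sharp rate for gradient projection is sublinear (Preininger and Vuong, 2018). To our knowledge, Theorem 9 is the first linear rate for a projected gradient method on the SVM dual that is uniform in $m$.

Section 2 fixes the problem and the method, and Section 3 states the assumption on the data. Section 4 proves the upper bounds and Section 5 the lower bound. One probabilistic estimate is deferred to Appendix A.

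## 2. Preliminaries

Let $M=\{1,\dots,m\}$ and $\mu(J)=\#J/m$ for $J\subseteq M$. On $\mathbb R^m$ we use the normalized quantities
$$\langle \alpha,\beta\rangle=\frac1m\sum_i\alpha_i\beta_i,\qquad \|\alpha\|^2=\langle\alpha,\alpha\rangle,\qquad \|\alpha\|_1=\frac1m\sum_i|\alpha_i|.$$
Gradients are taken in this inner product. We write $|\cdot|$ for the ordinary Euclidean norm and $\operatorname{clip}$ for the projection onto $[0,1]$.

### 2.1 Dual Support Vector Machines

Let $|z_i|\le1$ for $i\in M$, and put $Z\alpha=\frac1m\sum_i\alpha_iz_i$. Let $M$ be partitioned into one or two groups $G$. We consider
$$\min_{\alpha\in S}\ f(\alpha)=\tfrac12|Z\alpha|^2+\langle a,\alpha\rangle,\qquad S=\Big\{\alpha\in[0,1]^m:\ \sum_{i\in G}\alpha_i=r_G\text{ for each }G\Big\}\ne\emptyset. \tag{1}$$
Fix a solution $\alpha^*$ and let $E(\alpha)=f(\alpha)-f(\alpha^*)$.

For samples $(x_i,y_i)$ with $|x_i|\le1$ and $y_i=\pm1$, both standard SVMs have this form. Denote their usual dual variable by $\bar\alpha$.

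- For **$\nu$-SVM**, take $\alpha=m\nu\bar\alpha$, $z_i=y_ix_i$ and $a=0$. The groups are the two classes, and $r_G=m\nu/2$. Here $\nabla f(\alpha^*)_i=y_ix_i^\top w^*$ with $w^*=Z\alpha^*$.
- For **$C$-SVM**, take $\alpha_i=\bar\alpha_i$ if $y_i=1$ and $\alpha_i=1-\bar\alpha_i$ otherwise, and divide the objective by $Cm^2$. There is one group, and $z_i=x_i$. Here $\nabla f(\alpha^*)_i=x_i^\top w^*-y_i/(Cm)$ with $w^*=\frac1m\sum_i\bar\alpha_i^*y_ix_i$.

These changes of variables and scale only multiply all Lipschitz estimates by a common factor.

Let $q(d)=|Zd|^2$. The triangle and Cauchy–Schwarz inequalities give
$$q(d)\le\|d\|_1^2\le\mu(\operatorname{supp}d)\,\|d\|^2,\qquad |\nabla f(\beta)_i-\nabla f(\alpha)_i|\le\sqrt{q(\beta-\alpha)}. \tag{2}$$

### 2.2 The APG Method with Backtracking and Restarts

We analyze the following scheme, in which $P_S$ is the projection onto $S$.

**Algorithm A.** Choose $\alpha^{-1}=\alpha^0\in S$, $L_0\in(0,2]$ and $\eta_u\in(1,2]$. For $k=1,2,\dots$:

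1. Choose $\eta_k\in[1,2]$ and set $L\leftarrow L_{k-1}/\eta_k$.
2. Choose $\theta\in[0,1]$ and compute
$$\beta=\alpha^{k-1}+\theta\sqrt{L_{k-1}/L}\,(\alpha^{k-1}-\alpha^{k-2}),\qquad \alpha^+=P_S\big(\beta-\nabla f(\beta)/L\big).$$
3. If $q(\alpha^+-\beta)>L\|\alpha^+-\beta\|^2$, set $L\leftarrow\eta_uL$ and return to Step 2.
4. Set $L_k=L$. Set either $\alpha^k=\alpha^+$ (a *regular* iteration) or $\alpha^k=\alpha^{k-1}$ (a *restart*).

The choices are arbitrary, except that iteration 1 is regular and no two restarts are consecutive. Step 3 is the usual backtracking test, written for a quadratic. By (2) it accepts every $L\ge1$, so $L_k\le2$ for all $k$. Hence the first $k$ iterations reject at most $\log_{\eta_u}(2^{k+1}/L_0)$ trials. With a linear-time projection, each trial costs $O(mn)$ operations for data in $\mathbb R^n$.

The *standard momentum* of Scheinberg et al. (2014) uses the extrapolation coefficient $(t_{k-1}-1)/t_k$, where
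$$t_k=\tfrac12\Big(1+\sqrt{1+4(L/L_{k-1})t_{k-1}^2}\Big),$$
and $t$ is set to $0$ initially and at each restart. It fits Step 2 because $t_k\ge t_{k-1}\sqrt{L/L_{k-1}}$.

Thus Algorithm A contains Algorithm 1 and Algorithm 3 (FAPG) of Ito et al. (2017), without their stopping tests, when $\eta_u,\eta_d\le2$ and the first trial value is at most $1$. The parameters they use for $\nu$-SVM satisfy these conditions.

## 3. The Distribution of the Margins

Within a class, $\nabla f(\alpha^*)_i$ is an affine function of the margin of sample $i$. We assume that the histogram of these numbers is bounded.

**Assumption 1** *There are $\kappa\ge1$ and $\phi_0>0$ such that every closed interval $I$ satisfies*
$$\mu\{i:\nabla f(\alpha^*)_i\in I\}\le\kappa\operatorname{length}(I)+\phi_0 .$$

By the optimality conditions there are numbers $b_G^*$ with the following property. Put $g_i=\nabla f(\alpha^*)_i-b_G^*$ for $i\in G$. Then $\alpha_i^*=0$ if $g_i>0$, and $\alpha_i^*=1$ if $g_i<0$.

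**Lemma 2** *For every $\alpha\in S$,*
$$E(\alpha)=\frac1m\sum_i|g_i|\,|\alpha_i-\alpha_i^*|+\tfrac12q(\alpha-\alpha^*). \tag{3}$$
*Under Assumption 1, moreover,*
$$\|\alpha-\alpha^*\|^2\le\|\alpha-\alpha^*\|_1\le4\sqrt{\kappa E(\alpha)}+2\phi_0. \tag{4}$$

**Proof** Expand $f$ at $\alpha^*$. Since $\alpha-\alpha^*$ sums to zero on each group, we obtain (3). For $t>0$, the indices with $|g_i|\le t$ have measure at most $4\kappa t+2\phi_0$. The other indices contribute at most $E(\alpha)/t$ to $\|\alpha-\alpha^*\|_1$. Use $|\alpha_i-\alpha_i^*|\le1$ and optimize over $t$. ■

Next we define the sets of variables that may still move. A *side* is a set $\{i\in G:g_i>0\}$ or $\{i\in G:g_i<0\}$. For a side $\Lambda$ and $\phi>0$, let $u_\Lambda(\phi)$ be the smallest $u$ such that $\mu\{i\in\Lambda:|g_i|\le u\}\ge\phi$, or $\infty$ if there is none. Define
$$J(\phi)=M\setminus\bigcup_\Lambda\big\{i\in\Lambda:\ |g_i|>u_\Lambda(\phi)+\phi/\kappa\big\}.$$
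Then $J(\phi)=M$ for $\phi\ge1$. Under Assumption 1, each of the at most four sides contributes measure at most $2\phi+\phi_0$ to $J(\phi)$, and the indices with $g_i=0$ contribute at most $2\phi_0$. Therefore
$$\mu(J(\phi))\le9\phi\qquad\text{for }\phi\ge8\phi_0. \tag{5}$$

For random data the assumption holds with a small $\phi_0$.

**Proposition 3** *Let $m\ge2$ samples be drawn independently from a law $\mathcal P$ with $x$ in the unit ball of $\mathbb R^n$. Suppose that $u^\top x$ has density at most $\rho$ for every unit vector $u$. With probability at least $1-\gamma$, both SVMs satisfy Assumption 1 whenever $w^*\ne0$, with*
$$\kappa=4\rho/|w^*|,\qquad \phi_0=c_0\,(n\log m+\log(1/\gamma))/m .$$
*Here $c_0$ is an absolute constant.*

**Proof** Call $\{(x,y):y=o,\ u^\top x\in I\}$ a *labelled slab*, where $o=\pm1$ and $I$ is an interval. These sets form a class of VC dimension $O(n)$. Let $\mathcal P_m$ be the empirical law. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-\gamma$ all labelled slabs $\Sigma$ satisfy
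$$\mathcal P_m(\Sigma)\le2\mathcal P(\Sigma)+\phi_0/2,\qquad \mathcal P(\Sigma)\le2\mathcal P_m(\Sigma)+\phi_0/2. \tag{6}$$
The samples with $\nabla f(\alpha^*)_i\in I$ lie in two labelled slabs, each of probability at most $\rho\operatorname{length}(I)/|w^*|$. Finally, $\kappa\ge1$ because $\rho\ge1/2$ and $|w^*|\le1$. ■

Thus $\kappa$ stays bounded as $m$ grows if $w^*$ stays away from zero. For $\nu$-SVM, every unit vector $u$ and all numbers $b_\pm$ give
$$|w^*|\ge\frac\nu2(b_++b_-)-\frac1m\sum_i\max\{0,\,b_{y_i}-y_iu^\top x_i\}.$$
So it suffices that the right-hand side have positive expectation for one choice of $(u,b_\pm)$. This is the population version of the usual condition $\nu>\nu_{\min}$. For $C$-SVM, the corresponding regime is that of a fixed regularization weight $1/(Cm)$.

## 4. Convergence Analysis

Assumption 1 is in force throughout this section.

### 4.1 Decay of the Energy

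Define the velocity and the energy by
$$p^k=\sqrt{L_k}\,(\alpha^k-\alpha^{k-1}),\qquad H_k=E(\alpha^k)+\tfrac12\|p^k\|^2 .$$
Monotonicity of such energies is classical (Chambolle and Dossal, 2015) and underlies Lemma 5 of Ito et al. (2017). We need to keep track of the amount dissipated.

For $J\subseteq M$, let $S_J=\{\alpha\in S:\alpha_i=\alpha_i^*\text{ for }i\notin J\}$. When $\alpha^{k-1}\in S_J$, a *$J$-trial* at iteration $k$ is Step 2 with $S_J$ in place of $S$. For such a trial put
$$d=\alpha^+-\beta,\qquad p^+=\sqrt L(\alpha^+-\alpha^{k-1}),\qquad H^+=E(\alpha^+)+\tfrac12\|p^+\|^2.$$
We call the trial *admissible* if $q(d)\le L\|d\|^2$. Every regular iteration is an admissible $M$-trial.

**Lemma 4** *An admissible $J$-trial satisfies*
$$2(H_{k-1}-H^+)\ge(1-\theta^2)\|p^{k-1}\|^2+\frac{\theta^2}{L}q(p^{k-1})+\big(L\|d\|^2-q(d)\big). \tag{7}$$
*In particular, $H^+\le H_{k-1}$, $L\|d\|^2\le8H_{k-1}$ and $q(\beta-\alpha^*)\le8H_{k-1}$.*

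**Proof** For $u\in S_J$, the projection gives $\langle\nabla f(\beta)+Ld,u-\alpha^+\rangle\ge0$. Expanding $f$ at $\beta$, we obtain
$$f(\alpha^+)-f(u)\le L\langle d,u-\alpha^+\rangle+\tfrac12q(d)-\tfrac12q(u-\beta). \tag{8}$$
Take $u=\alpha^{k-1}$. We have $\beta-u=\theta p^{k-1}/\sqrt L$ and $\sqrt L\,d=p^+-\theta p^{k-1}$. Hence
$$2L\langle d,u-\alpha^+\rangle=\theta^2\|p^{k-1}\|^2-\|p^+\|^2-L\|d\|^2,$$
and (7) follows. By (3) and (7), each of $\|p^+\|^2$, $\|p^{k-1}\|^2$, $q(\alpha^{k-1}-\alpha^*)$ and $q(\beta-\alpha^{k-1})$ is at most $2H_{k-1}$. The triangle inequality gives the remaining claims. ■

Let $D_k=2(H_{k-1}-H_k)$. At a restart, $D_k=\|p^{k-1}\|^2$. So $H_k$ never increases. The next lemma forces it to decrease even when $\theta=1$.

**Lemma 5** *Suppose that $\mu(J)\le\bar L$, and that $\alpha^j\in S_J$, $L_j\le\bar L$ and $\|\alpha^j-\alpha^*\|\le R$ for all $j\ge k$. Then for every integer $N\ge1$,*
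$$H_{k+1+N^2(N+2)}\le\frac{16R\sqrt{\bar LH_k}}{N}.$$

**Proof** Split the $N^2(N+2)$ indices starting at $k+2$ into $N^2$ consecutive blocks of equal length. Since $\sum_{j>k}D_j\le2H_k$, in some block $\{s,\dots,s+N+1\}$ every $D_j$ is at most $D:=2H_k/N^2$. Put $\omega_j=\sqrt{\bar L/L_j}\ge1$.

Let $s\le j\le s+N$. Since $p^j$ is supported on $J$, (2) gives $\|p^j\|^2\ge q(p^j)/\bar L$. Applying (7) or the restart identity at iteration $j+1$, we get $q(p^j)\le\bar LD_{j+1}\le\bar LD$.

Suppose further that $j$ is regular, with data $\theta$ and $d$. By (7),
$$\sqrt{q(d)}\le\sqrt{q(p^j)/L_j}+\sqrt{\theta^2q(p^{j-1})/L_j}\le2\omega_j\sqrt D,$$
and so $L_j\|d\|^2\le D+q(d)\le5\omega_j^2D$. Since $(1-\theta)^2\le1-\theta^2$, it follows that
$$\|p^j-p^{j-1}\|\le\sqrt{L_j}\|d\|+(1-\theta)\|p^{j-1}\|\le4\omega_j\sqrt D. \tag{9}$$
Also $L_j\ge L_{j-1}/2$, so $\|d\|\le(2+2\sqrt2)R\le5R$. Inequality (8) with $u=\alpha^*$ now yields
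$$E(\alpha^j)\le L_j\|d\|R+\tfrac12L_j\|d\|^2\le\tfrac72RL_j\|d\|\le8R\sqrt{\bar LD}. \tag{10}$$

If some $j\in\{s+1,\dots,s+N\}$ is a restart, then $j-1$ is regular and $H_j=E(\alpha^{j-1})\le8R\sqrt{\bar LD}$. Otherwise, sum over these $j$ the identity
$$\langle p^j,\alpha^j-\alpha^*\rangle-\langle p^{j-1},\alpha^{j-1}-\alpha^*\rangle=\frac{\omega_j\|p^j\|^2}{\sqrt{\bar L}}+\langle p^j-p^{j-1},\alpha^{j-1}-\alpha^*\rangle.$$
Using (9) and $\sqrt{2H_k}=N\sqrt D\le\sqrt D\sum_j\omega_j$, we find
$$\frac1{\sqrt{\bar L}}\sum_j\omega_j\|p^j\|^2\le2R\sqrt{2H_k}+4R\sqrt D\sum_j\omega_j\le6R\sqrt D\sum_j\omega_j .$$
So some $j$ has $\|p^j\|^2\le6R\sqrt{\bar LD}$, and (10) gives $H_j\le11R\sqrt{\bar LD}$. In both cases the claim follows from monotonicity of $H$ and $11\sqrt2<16$. ■

### 4.2 Fixed Variables and Longer Steps

A point $\alpha^+\in S_J$ is the outcome of a $J$-trial if and only if there are multipliers $b_G$ such that
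$$\alpha_i^+=\operatorname{clip}(\beta_i-h_i/L)\quad(i\in J),\qquad\text{where } h_i=\nabla f(\beta)_i-b_G\quad(i\in G). \tag{11}$$
Note that $h_i$ is defined for all $i\in M$. The multiplier $b_G$ need not be close to $b_G^*$. Nevertheless, it cannot push a distant variable the wrong way without also pushing many nearer ones, and a small energy rules this out.

**Lemma 6** *Let $\phi\ge8\phi_0$, $\tau=\phi/\kappa$ and $J\supseteq J(\phi)$. Consider an admissible $J$-trial with $L\le36\phi$ and $H_{k-1}\le(\tau/100)^2$. Then*
$$\operatorname{sign}(g_i)\,h_i\ge\tau/2\qquad\text{for all }i\notin J(\phi).$$

**Proof** Lemma 4, (2) and (4) give
$$\max_l|\nabla f(\beta)_l-\nabla f(\alpha^*)_l|\le\frac\tau8,\qquad \|\alpha^+-\alpha^*\|_1\le\frac\phi2,\qquad L^2\|d\|^2\le\frac{288\,\phi\tau^2}{10^4}<\frac{\phi\tau^2}{32}.$$
Let $i\notin J(\phi)$ lie in the side $\Lambda$. We treat $g_i>0$, the other case being symmetric. Suppose that $h_i<\tau/2$.

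The set $A=\{l\in\Lambda:g_l\le u_\Lambda(\phi)\}$ is contained in $J$ and has measure at least $\phi$. Each $l\in A$ satisfies $\alpha_l^*=0$ and
$$h_l\le h_i+(g_l-g_i)+\tau/4<-\tau/4.$$
By (11), either $\alpha_l^+=1$ or $d_l\ge\tau/(4L)$. The first alternative holds on a set of measure at most $\phi/2$. The second therefore holds on a set of measure at least $\phi/2$. This gives $L^2\|d\|^2\ge\phi\tau^2/32$, a contradiction. ■

**Lemma 7** *Suppose that $L_j\le\bar L$ for $j\ge k$, and that $h_i\ge\sigma>0$ at every regular iteration after $k$. Then $\alpha_i^j=0$ for all $j\ge k+4\lceil\bar L/\sigma\rceil$. If iteration $k$ is a restart and is followed by $T\ge\sqrt{8\bar L/\sigma}$ regular iterations with standard momentum, the same holds for all $j\ge k+T$. The symmetric statements hold for $h_i\le-\sigma$ and the value $1$.*

**Proof** If $\alpha_i^j=0$, then $p_i^j\le0$, and by (11) the variable stays at zero. At a regular iteration with $\alpha_i^j>0$, (11) gives
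$$p_i^j\le\theta p_i^{j-1}-\sigma/\sqrt{L_j}. \tag{12}$$
A restart keeps the position and sets the velocity to zero. Since $p_i^k\le\sqrt{\bar L}$, the velocity is nonpositive after $\lceil\bar L/\sigma\rceil$ regular iterations, and it remains so. Each later regular iteration either reaches zero or lowers the variable by at least $\sigma/\bar L$. Restarts are never consecutive, so the first claim follows.

For the second claim, count iterations from the restart and write $\xi_j$ for the variable. Put $A_0=0$ and $A_j=t_j^2/L_j$. The definition of $t_j$ gives $A_j-A_{j-1}=t_j/L_j$. Hence $\sqrt{A_j}-\sqrt{A_{j-1}}\ge1/(2\sqrt{L_j})$, and
$$A_T\ge T^2/(4\bar L). \tag{13}$$
Suppose that $\xi_1,\dots,\xi_T>0$. Let $v_0=\xi_0$ and $v_j=\xi_{j-1}+t_j(\xi_j-\xi_{j-1})$. Then (12) reads $v_j\le v_{j-1}-\sigma(A_j-A_{j-1})$, so $v_j\le1-\sigma A_j$. Consequently
$$A_T\xi_T=\sum_{j=1}^T(A_j-A_{j-1})v_j\le A_T-\sigma A_T^2/2\le0,$$
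a contradiction. ■

Lemma 6 applies only to admissible trials. To control the line search, we must also exclude a rejected trial that moves the fixed variables. We do so by first projecting onto the smaller set $S_{J(\phi)}$.

**Lemma 8** *Let $\phi\ge8\phi_0$. Suppose that $\alpha^{k-1},\alpha^{k-2}\in S_{J(\phi)}$, $H_{k-1}\le(\phi/(100\kappa))^2$ and $L_{k-1}\le36\phi$. Then*
$$L_k\le\max\{L_{k-1}/\eta_k,\ 18\phi\}.$$

**Proof** Since $\eta_u\le2$, it suffices to show that Step 3 accepts every $L\in[9\phi,36\phi]$, for any $\theta$. Let $\tilde\alpha$ be the outcome of the $J(\phi)$-trial with these values. Both $\beta$ and $\tilde\alpha$ agree with $\alpha^*$ outside $J(\phi)$. By (2) and (5), this trial is admissible.

Lemma 6 now gives $\operatorname{clip}(\beta_i-h_i/L)=\alpha_i^*=\tilde\alpha_i$ for $i\notin J(\phi)$. Thus $\tilde\alpha$ satisfies (11) for all $i\in M$. It is therefore the point computed in Step 2, and it passes Step 3. ■

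### 4.3 Linear Convergence

These lemmas combine to give the main result.

**Theorem 9** *There is an absolute constant $c$ with the following property. Let $\phi_0^2/(100\kappa)\le\epsilon\le1/2$ and $\eta\in(1,2]$. Let $K$ be an integer with*
$$K\ge c\Big(\kappa^{9/4}+\frac1{\eta-1}\Big)\log\frac1\epsilon,$$
*and suppose that Algorithm A uses $\eta_k\ge\eta$ for $k\le K$. Then for all $k\ge K$,*
$$E(\alpha^k)\le H_k\le\epsilon,\qquad L_k\le1800\kappa\sqrt\epsilon,\qquad \alpha^k\in S_J,$$
*where $J=J(100\kappa\sqrt\epsilon)$ has measure at most $900\kappa\sqrt\epsilon$.*

*If standard momentum is used with a restart after every $T\ge500\kappa^{3/4}$ regular iterations, then $\kappa^{9/4}$ can be replaced by $T$.*

**Proof** Call the run *$\phi$-settled at $k$* if for all $j\ge k$,
$$\alpha^j\in S_{J(\phi)},\qquad L_j\le18\phi,\qquad H_j\le(\phi/(100\kappa))^2.$$
By (8), $E(\alpha^1)\le\frac{L_1}2\|\alpha^0-\alpha^*\|^2\le1$, and so $H_1\le2$. The run is thus $\phi$-settled at $1$ for every $\phi\ge150\kappa$.

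Now let $\phi\ge8\sqrt\kappa\,\phi_0$, and suppose that the run is $2\phi$-settled at $k$. Put $\tau=\phi/\kappa$ and $\bar L=36\phi$. We show in three steps that the run becomes $\phi$-settled.

*Step 1: the energy falls.* By (4), for all $j\ge k$,
$$\|\alpha^j-\alpha^*\|^2\le\frac{0.08\,\phi}{\sqrt\kappa}+2\phi_0\le\frac{\phi}{3\sqrt\kappa}=:R^2.$$
We have $\bar LR^2=12\kappa^{3/2}\tau^2$, $\sqrt{H_k}\le\tau/50$ and $\mu(J(2\phi))\le\bar L$. Lemma 5 with $N=\lceil12000\kappa^{3/4}\rceil$ shows that $H\le(\tau/100)^2$ after $O(\kappa^{9/4})$ iterations.

*Step 2: variables become fixed.* From then on, Lemma 6 with $J=M$ applies at every regular iteration. Use Lemma 7 with $\sigma=\tau/2$, for which $\bar L/\sigma=72\kappa$. After $O(\kappa)$ more iterations, all iterates lie in $S_{J(\phi)}$.

*Step 3: the step size grows.* Two iterations later, Lemma 8 applies, and it continues to apply. Since $\eta^{\lceil1/(\eta-1)\rceil}\ge2$, after $\lceil1/(\eta-1)\rceil$ more iterations we have $L_j\le18\phi$ permanently.

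The target value $\phi=100\kappa\sqrt\epsilon$ is at least $10\sqrt\kappa\,\phi_0$. It is reached from a value of at least $150\kappa$ in $\lceil\log_2(1.5/\sqrt\epsilon)\rceil$ halvings. Together with (5), this proves the first statement.

For periodic restarts, we begin Step 1 at the next restart. The usual APG estimate (Scheinberg et al., 2014) states that $T$ iterations with standard momentum, started at rest within distance $R$ of $\alpha^*$, end with error at most $R^2/(2A_T)$. By (13), this is at most
$$2\bar LR^2/T^2=24\kappa^{3/2}\tau^2/T^2\le(\tau/100)^2.$$
After the following restart, the energy equals this error. By the second part of Lemma 7, Step 2 takes one more period, because $T\ge24\sqrt\kappa$. Step 3 is unchanged. ■

The first statement requires no knowledge of $\kappa$. The feature dimension does not appear, so the theorem also covers kernels that satisfy Assumption 1. By (3), the weight vector is within $\sqrt{2\epsilon}$ of $w^*$.

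For the random data of Proposition 3, with $\kappa$, $\eta$ and $\gamma$ fixed, $O(\log m)$ iterations give an error of $O((n\log m/m)^2)$. By then, all but $O(n\log m)$ dual variables are exactly optimal and never move again.

### 4.4 Stabilization and Arbitrary Accuracy

FAPG also has a stabilization rule, which multiplies $\eta_d-1$ by a constant $\delta$ at each restart. Its doubling prohibition periods limit the effect of this rule.

**Corollary 10** *Let $\delta\in(1/2,1)$, and let $\eta_d$ be the initial decrease factor. FAPG satisfies the conclusions of Theorem 9 with*
$$K=O\bigg(\kappa^{9/4}\log\frac1\epsilon+\Big(\frac{\log(1/\epsilon)}{\eta_d-1}\Big)^{1/\log_2(2\delta)}\bigg),$$
*where the implied constant depends only on $\delta$. For the value $\delta=0.8$ used by Ito et al. (2017), the exponent is less than $1.48$.*

**Proof** The prohibition periods allow at most $\log_2K$ restarts in $K$ iterations. Hence $\eta_k-1\ge(\eta_d-1)K^{\log_2\delta}$ for $k\le K$. The condition of Theorem 9 therefore holds once
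$$K\ge2c\kappa^{9/4}\log(1/\epsilon)\quad\text{and}\quad K^{\log_2(2\delta)}\ge\frac{2c\log(1/\epsilon)}{\eta_d-1}.\qquad■$$

On random data, the lower limit on $\epsilon$ can be removed at a polylogarithmic cost.

**Theorem 11** *Consider $\nu$-SVM on independent samples from a law under which $x$ lies in the unit ball of $\mathbb R^n$ and has Lebesgue density at most $B$. Fix $w_0,\gamma\in(0,1)$ and $\eta_d\in(1,2]$. There is $C_1=C_1(n,B,w_0,\gamma,\eta_d)$ such that, for $m\ge C_1$, the following holds with probability at least $1-\gamma$. If the problem is feasible and $|w^*|\ge w_0$, then for every $\epsilon\in(0,1/2]$,*
$$E(\alpha^k)\le\epsilon\qquad\text{for all }k\ge C_1(\log m)^{11}\log(1/\epsilon).$$
*This applies to Algorithm A with $\eta_k=\eta_d$, and to FAPG with $\delta=0.8$.*

The proof is in Appendix A.

## 5. Necessity of the Decreasing Strategy

Let $m$ be a multiple of $4$, and consider $\nu$-SVM with $n=1$ and $\nu=1/2$. Each class has $m/2$ samples $x_i=y_i(\frac34+\zeta_i)$, where $\zeta_i$ runs through
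$$\pm\frac{2l-1}{2m},\qquad l=1,\dots,m/4.$$
We start at $\alpha^0=(\frac12,\dots,\frac12)$, the central starting point used by Ito et al. (2017).

**Theorem 12** *This dataset satisfies Assumption 1 with $\kappa=7$ and $\phi_0=2/m$. If Algorithm A uses $\eta_k=1$ for all $k$, then for any initial estimate, momentum and restarts,*
$$E(\alpha^k)\ge\frac5{128}\cdot\frac1{(24k)^4}\qquad\text{for }1\le k\le\frac{\sqrt m}{24}.$$
*In particular, accuracy $1/(100m^2)$ requires more than $\sqrt m/24$ iterations without the decreasing strategy. It takes $O(\log m)$ iterations with any fixed factor $\eta_k=\eta_d\in(1,2]$.*

**Proof** The solution has $\alpha_i^*=1$ for $\zeta_i<0$ and $\alpha_i^*=0$ otherwise. So $w^*=5/16$, and we may take $g_i=5\zeta_i/16$. The gradient entries are spaced $5/(16m)$ apart and each occurs twice. This proves the first claim.

Put $\xi^k=\alpha^k-\alpha^0$. Call a vector *odd* if it changes sign under the reflection $\zeta\mapsto-\zeta$ within each class. If $\beta-\alpha^0$ is odd, then (11) holds with $b_G=\frac34Z\beta$ and
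$$\alpha_i^+=\operatorname{clip}\big(\beta_i-(Z\beta)\zeta_i/L\big),$$
because this makes $\alpha^+-\alpha^0$ odd and hence $\alpha^+$ feasible. By induction, every trial has this form.

The estimates $L_k$ do not decrease, so the extrapolation coefficient is at most $1$ and $|\beta_i-\frac12|\le\frac32$. Since $\|\zeta\|_1=1/8$,
$$|Z\beta|=\big|\tfrac38+\langle\zeta,\beta-\alpha^0\rangle\big|\le\tfrac9{16}.$$

In the first iteration, $d_i=-\operatorname{sign}(\zeta_i)\min\{3|\zeta_i|/(8L),\frac12\}$. The minimum is concave in $|\zeta_i|$, and $|\zeta_i|\le\frac14$. Hence $|d_i|\ge4|\zeta_i|\max_l|d_l|$, and
$$|Zd|=|\langle\zeta,d\rangle|\ge4\|\zeta\|^2\|d\|\ge\|d\|/16.$$
Step 3 therefore forces $L_k\ge L_1\ge1/256$.

Clipping is nonexpansive and fixes $\alpha_i^{k-1}$. So at every iteration, including restarts,
$$|\xi_i^k-\xi_i^{k-1}|\le|\xi_i^{k-1}-\xi_i^{k-2}|+144|\zeta_i|.$$
It follows that $|\xi_i^k|\le144k^2|\zeta_i|$.

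Let $u=(24k)^{-2}\ge1/m$. Every index with $|\zeta_i|\le u$ has $|\alpha_i^k-\alpha_i^*|\ge\frac14$. These indices correspond to $l\le r:=\lfloor um+\frac12\rfloor$, with four indices for each $l$, and $r\ge um/2$. By (3),
$$E(\alpha^k)\ge\frac4m\sum_{l=1}^r\frac5{16}\cdot\frac{2l-1}{2m}\cdot\frac14=\frac{5r^2}{32m^2}\ge\frac{5u^2}{128}>\frac1{100m^2}.$$
Finally, $1/(100m^2)\ge\phi_0^2/(100\kappa)$, so Theorem 9 gives the upper bound. ■

## 6. Conclusion

On an SVM whose margins are spread out, the backtracking test detects that fewer and fewer variables are moving. Allowing the step size to grow turns this into a linear rate that does not depend on the sample size, and the saving over monotone backtracking can be exponential.

Our constants are large, and we do not claim that the exponents of $\kappa$ and $\log m$ are sharp. The results therefore describe scaling and do not predict measured iteration counts. They cover the FAPG method for which Ito et al. (2017) prove convergence, but not their simplified Algorithm 4, which skips most backtracking tests. It remains open whether the factor $\kappa^{3/4}$ for periodic restarts can be lowered to $\sqrt\kappa$.

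## Appendix A. Proof of Theorem 11

Implied constants may depend on $n,B,w_0,\gamma,\eta_d$, and $m$ is large. The one-dimensional marginals of $x$ have bounded density, so Proposition 3 applies. We work on the event that (6) holds, taken with failure probability $\gamma/2$, and that the problem is feasible with $|w^*|\ge w_0$. We may then take $\kappa$ constant and $\phi_0=\Theta(\log m/m)$.

Choose the multipliers $b_o^*=\max\{z_i^\top w^*:y_i=o,\ \alpha_i^*>0\}$. Then $I_0=\{i:g_i=0\}$ meets both classes. Let
$$\tilde z_i=(z_i,\ 1_{y_i=+1},\ 1_{y_i=-1})\in\mathbb R^{n+2}.$$
Almost surely, any $n+2$ of these vectors involving both labels are linearly independent. Those indexed by $I_0$ are orthogonal to $(w^*,-b_+^*,-b_-^*)\ne0$. Hence $\#I_0\le n+1$.

For $\sigma\in(0,1)$, call the dataset *degenerate* if one of the following holds:

- (a) some $j\notin I_0$ has $|g_j|\le\sigma/m$;
- (b) for some $j\in I_0$, the vector $\tilde z_j$ is within distance $\sigma$ of $\operatorname{span}\{\tilde z_i:i\in I_0\setminus\{j\}\}$.

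**Step 1: degeneracy has probability $O(\sigma\log^2m)$.** Given a witness $j$, let $U=I_0\cup\{j\}$. The set $U\setminus\{j\}$ contains indices $i_+$ and $i_-$ of both labels. In case (b) this holds because the distance would otherwise be at least $1$.

Outside $U$, the solution takes only the values $0$ and $1$. Let $r_o'$ be its number of ones in class $o$ outside $U$. This is an integer in $[m\nu/2-n-2,\ m\nu/2]$. The *type* of the witness consists of $U,j,i_\pm,r'_\pm$, the case, and in case (a) the value $\alpha_j^*\in\{0,1\}$. For each $3\le t\le n+2$, there are $O(m^t)$ types with $\#U=t$. Fix one.

Let $Q$ be the set of points $\frac1m\sum_{i\notin U}\alpha_iz_i$ with $\alpha_i\in[0,1]$ and class sums $r'_\pm$. Let $w'$ be its point of minimum norm, which depends only on the samples outside $U$. If the type occurs, then $w^*$ is the point of minimum norm in $Q+v$ for some $|v|\le t/m$. That point equals $v+P_Q(-v)$, which is nonexpansive in $v$. Therefore $|w^*-w'|\le t/m$.

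Order the values $z_i^\top w'$ over the samples of class $o$ outside $U$. Let $\Sigma_o$ be the open labelled slab between the values of ranks $r_o'$ and $r_o'+1$, with an infinite endpoint if a rank is missing. It contains at most $t$ samples. By (6), the type can thus occur only if
$$|w'|\ge w_0/2\qquad\text{and}\qquad\mathcal P(\Sigma_\pm)=O(\log m/m).$$
Condition on samples outside $U$ that have these properties.

The number $z_{i_o}^\top w^*=b_o^*$ lies between the values of the same two ranks computed with $w^*$. Hence sample $i_o$ lies within $O(1/m)$ of the closed slab with the same endpoints as $\Sigma_o$. This has probability $O(\log m/m)$ for each $o$.

Every other $i\in U$ must satisfy, with $o=y_i$,
$$|(z_i-z_{i_o})^\top w'|\le|g_i|+2t/m=O(1/m). \tag{14}$$
Given the samples $i_\pm$, this has probability $O(1/m)$. For $i=j$ we claim the better bound $O(\sigma/m)$, conditionally on all other samples. Fix the label $o$ of $j$. Since the density is bounded, it suffices to bound the volume of the possible $z_j$.

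In case (a), let $W(z)$ be the optimal value of $Z\alpha$ when $z_j=z$ and $\alpha_j$ is fixed at the value prescribed by the type. Then $w^*=W(z_j)$. As above, $W$ is $(1/m)$-Lipschitz, so we may assume $|W(0)|\ge w_0/2$. On the unit ball, the function $z\mapsto(z-z_{i_o})^\top W(z)$ increases in the direction of $W(0)$ at rate at least $|W(0)|-3/m\ge w_0/4$. Its value at $z_j$ is $g_j$. So the condition $|g_j|\le\sigma/m$ confines $z_j$ to a set of volume $O(\sigma/m)$.

In case (b), the span has dimension at most $n$, so its orthogonal complement has dimension at least $2$. The elements of the complement have the form $(u,-u^\top z_{i_+},-u^\top z_{i_-})$. One of them has $|u|=1$ and $u\perp w'$, and its norm is at most $\sqrt3$. Hence $|(z_j-z_{i_o})^\top u|\le\sqrt3\sigma$. Together with (14), this again confines $z_j$ to a set of volume $O(\sigma/m)$.

Each type therefore has probability
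$$O\big((\log m/m)^2\cdot m^{-(t-3)}\cdot\sigma/m\big)=O(\sigma m^{-t}\log^2m).$$
Summing over the types proves the claim. Choose $\sigma=\Theta(1/\log^2m)$ so that the total is at most $\gamma/2$.

**Step 2: a nondegenerate dataset has quadratic growth.** For $\alpha\in S$, put
$$e=\alpha-\alpha^*,\qquad s=\sum_{i\notin I_0}|e_i|,\qquad V=\Big|\sum_ie_iz_i\Big|.$$
Since (a) fails, (3) gives $m^2E(\alpha)\ge\sigma s+V^2/2$. Since (b) fails and $e$ sums to zero on each class, every $j\in I_0$ satisfies
$$\sigma|e_j|\le\Big|\sum_{i\in I_0}e_i\tilde z_i\Big|\le V+\sqrt2\,s.$$
Thus $e_j^2\le(2V^2+4s)/\sigma^2$ when $s\le1$. The same bound holds when $s>1$, because $|e_j|\le1$. Adding $\sum_{i\notin I_0}e_i^2\le s$, we obtain
$$\|\alpha-\alpha^*\|^2\le(4n+5)\,\sigma^{-3}m\,E(\alpha)=O(m\log^6m)\,E(\alpha). \tag{15}$$

**Step 3: conclusion.** Apply Theorem 9 or Corollary 10 with accuracy $\phi_0^2/(100\kappa)$. After $O(\log^{1.48}m)$ iterations, we have $H_k\le1/2$, $L_k\le\bar L$ and $\alpha^k\in S_J$, where $\mu(J)\le\bar L=O(\log m/m)$.

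At any later iteration $k$, (15) and monotonicity of $H$ allow $R^2=O(m\log^6m)H_k$ in Lemma 5. Then $\bar LR^2=O(\log^7m)H_k$, so a choice $N=O(\log^{7/2}m)$ halves the energy. The energy is therefore halved every $O(\log^{21/2}m)$ iterations, which proves the theorem. ■
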